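# The Minimax Risk of Counterfactual Learning with Delayed Feedback over Finite Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are delayed, an effect on the eventual outcome must be learned together with a model of response times. We determine what this costs. Suppose the truth lies in a class of at most $e^M$ models that contains at most $e^m$ distinct effect functions. For every response-time family, observation scheme and bounded effect measure, we give a formula for the minimax squared error from $n$ units, in the worst case over such classes. The formula is exact up to universal constants.

We evaluate it for exponential response times, with parameters in fixed compact ranges and a common observation window $t\le1$. For additive effects on the eventual outcome and on the response time, the rate is $M/(nt^3)$, even in a randomized trial with only two candidate effects. For a nonconstant Lipschitz function of the two outcome probabilities, the rate improves to $m/(nt^3)+M/(nt)$ if and only if its level sets are convex in the reciprocal probabilities. Risk ratios and odds ratios have this property. Both rates, capped at one, are sharp up to constants when $M/m$ is polynomial in $1/t$, and up to a factor $(M/m)^{o(1)}$ in general. Joint maximum likelihood can miss the faster rate by a factor of order $t^{-2}$.

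## 1 Introduction

Methods for heterogeneous treatment effects (HTE) often rely on the effect being simpler than the rest of the data-generating process. In a randomized trial with immediate outcomes, only the complexity of the effect matters. Orthogonal learners seek the same guarantee in observational studies (Nie & Wager, 2021; Foster & Syrgkanis, 2023; Kennedy, 2023).

Purchases and recoveries, however, arrive late. A unit that has not responded may respond later or never (Chapelle, 2014). *Counterfactual Delayed Feedback Learning* (Anonymous, n.d.), which we call CDFL, describes this with a potential response time for each treatment. It identifies the effects on the eventual outcome and on the response time, under assumptions that include follow-up beyond every possible response. Its algorithm, CFR-DF, jointly fits an outcome model and a response-time model, which is exponential in the experiments.

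This leaves the question of accuracy open. How well can these effects be learned when follow-up is short? Does a simple effect remain easy to learn when response times are complicated? Is joint fitting the right way to learn it?

The first question has a general answer, which depends on two quantities. One is the Hellinger distance between observed laws after the nuisance parameters are averaged out. The other is the mutual information between those parameters and one observation. The complexity of the effect sets the budget for the first, and the complexity of the whole model sets the budget for the second.

Our contributions, all for well-specified finite classes, are the following.

- We characterize the worst-case minimax risk of any bounded effect up to universal constants, and construct an estimator that attains it (Theorem 1). The theorem applies to any conditional model with a nuisance function. It needs no smoothness, orthogonality, bounded likelihood ratios or identifiability.
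- In the compact exponential model with a finite window, we show that delay removes the advantage of a simple additive effect, up to a subpolynomial factor (Theorem 2).
- In the same model, we characterize the Lipschitz outcome scales on which the faster rate $m/(nt^3)+M/(nt)$ is attainable (Theorem 3).
- We prove that joint maximum likelihood, which is the objective of CFR-DF without its balancing penalty, does not attain that rate (Theorem 4).

## 2 Minimax Risk with Delayed Response

### 2.1 Notation and Setup

A unit has covariates $X$, a treatment $W\in\{0,1\}$ and an observation time $T$. Under treatment $w$, its eventual outcome is $Y(w)\in\{0,1\}$ and its response time is $D(w)$, with $D(w)=\infty$ exactly when $Y(w)=0$. The record $O$ consists of $W$, $T$, and either the value $D=D(W)$, if $D\le T$, or the fact that $D>T$. We observe $n$ independent copies of $(X,O)$.

As in CDFL, we assume unconfoundedness and time independence: given $X$, the treatment, the observation time and the pair $(D(0),D(1))$ are mutually independent. The law of $O$ given $X=x$ is then determined by a *local parameter* $\theta$. It lists the propensity $\pi$, the law of $T$, the probabilities $p_w=\mathbb P(Y(w)=1\mid X=x)$, and the two response-time laws. Write $P_\theta$ for this law of $O$, and $\Theta$ for the set of allowed local parameters. A *model* is a measurable map $g:\mathcal X\to\Theta$.

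Theorem 1 uses only that $\theta\mapsto P_\theta$ is a Markov kernel into a standard Borel space. The explicit rates concern the following case.

**Assumption 1 (Exponential response times).** Fix $\eta\in(0,1/2)$ and let $\kappa=1/\eta$. Every unit has $T=t$, where $0<t\le1$. Given $X$ and $Y(w)=1$, the time $D(w)$ is exponential with rate $\lambda_w$. The local parameter is
$$\theta=(\pi,p_0,p_1,\lambda_0,\lambda_1)\in\Theta=[\eta,1-\eta]^3\times[1,\kappa]^2 .$$

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}^2\le H^2\le \mathrm{KL}$.

### 2.2 Parameters of Interest

An *effect* is a bounded measurable map $\psi$ from $\Theta$ to a Euclidean space. The two estimands of CDFL are:

- the HTE on the eventual outcome, $\tau=p_1-p_0$;
- the HTE on the response time, $\tau_D=\mathbb E[D(1)-D(0)\mid Y(0)=Y(1)=1,X]$.

For $\tau_D$ we adopt the principal ignorability assumption of CDFL, $(W,Y(w))\perp D(1-w)\mid Y(1-w),X$. Under Assumption 1 it gives $\tau_D=1/\lambda_1-1/\lambda_0$.

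Let $1\le m\le M$. A set $\mathcal G$ of models is an *$(m,M)$-class* if $|\mathcal G|\le e^M$ and its set of effect functions $\mathcal F=\{\psi\circ g:g\in\mathcal G\}$ has at most $e^m$ elements. Define
$$\mathcal R(n,m,M)=\sup_{\mathcal X,\,P_X,\,\mathcal G}\ \inf_{\hat f}\ \max_{g\in\mathcal G}\ \mathbb E_g\|\hat f-\psi\circ g\|^2_{L^2(P_X)},$$
where $\mathcal G$ ranges over $(m,M)$-classes and the estimator may depend on $\mathcal G$. This is the best guarantee that can be stated in terms of the two class sizes alone. For $\psi=\tau$, the loss is the population precision in estimation of heterogeneous effects (PEHE).

### 2.3 Minimax Results

All priors in this paper are finitely supported. For a prior $\Pi$ on $\Theta$, let
$$P_\Pi=\int P_\theta\,d\Pi(\theta),\qquad I(\Pi)=\int \mathrm{KL}(P_\theta\|P_\Pi)\,d\Pi(\theta).$$
Call $\Pi$ *pure* if $\psi$ takes a single value $\psi(\Pi)$ on its support. For $\alpha,\beta>0$, define
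$$\Omega(\alpha,\beta)=\sup_{\Pi,\Pi'\text{ pure}}|\psi(\Pi)-\psi(\Pi')|^2\,\min\Big\{1,\ \frac{\alpha}{H^2(P_\Pi,P_{\Pi'})},\ \frac{\beta}{I(\Pi)+I(\Pi')}\Big\}. \tag{1}$$
A ratio with denominator zero is $+\infty$. This quantity involves one observation and no covariates or function classes. All proofs are in Appendix A.2.

**Theorem 1.** *For every kernel $(P_\theta)$, every bounded effect $\psi$, and all $n\ge1$ and $1\le m\le M$,*
$$10^{-5}\,\Omega\Big(\frac mn,\frac Mn\Big)\le \mathcal R(n,m,M)\le 45\,\Omega\Big(\frac mn,\frac Mn\Big).$$
*The estimator of Section 3 attains the upper bound without knowing $P_X$.*

The last ratio in (1) has a coding interpretation. A class of size $e^M$ can imitate an independent draw of $\theta\sim\Pi$ for each unit, on a region of probability of order $M/(nI(\Pi))$. On that region the learner faces the mixture $P_\Pi$. The upper bound shows that no class is harder than this construction.

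One consequence is that a nuisance cannot be uniformly of higher order unless it is irrelevant.

**Corollary 1.** *Suppose that, for some $K,\varepsilon>0$, we have $\mathcal R\le K\{m/n+(M/n)^{1+\varepsilon}\}$ for all $n,m,M$. Then $\mathcal R\le 10^7Km/n$ for all $n,m,M$.*

We now evaluate the formula under Assumption 1. Constants $c,C$, and those implied by $\lesssim$, depend only on $\eta$ and $\psi$. Put
$$k_*=\min\{k\in\mathbb N,\ k\ge1:(k/t)^k\ge M/m\}.$$
The lower bounds below contain a factor $C^{-k_*}$. If $M/m\le t^{-\gamma}$ for a fixed $\gamma>0$, then $k_*\le\lceil\gamma\rceil$ and the factor is a constant. In general $k_*=o(\log(M/m))$ as $M/m\to\infty$, uniformly in $t$. The factor is therefore at least $c_\varepsilon(m/M)^\varepsilon$ for every $\varepsilon>0$.

**Theorem 2.** *Under Assumption 1, for $\psi=\tau$ and for $\psi=\tau_D$,*
$$C^{-k_*}\min\Big\{1,\frac{M}{nt^3}\Big\}\le\mathcal R(n,m,M)\le C\min\Big\{1,\frac{M}{nt^3}\Big\}.$$
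*The lower bound holds even with known propensity $1/2$, monotonicity $Y(0)\le Y(1)$, and principal ignorability.*

Compare this with the same trial without delay. There $2(2W-1)Y(W)$ is bounded and has conditional mean $\tau$, so the risk is $O(m/n)$ for every $M$. With a fixed window, $m=1$ and $M=n^a$ for $0<a<1$, delay changes the risk from $O(n^{-1})$ to $n^{a-1+o(1)}$.

The conclusion depends on the scale on which the effect is simple. Call a function $\psi(p_0,p_1)$ *reciprocally flat* if the image of each of its level sets under $(p_0,p_1)\mapsto(1/p_0,1/p_1)$ is convex.

**Theorem 3.** *Under Assumption 1, let $\psi$ be a nonconstant Lipschitz function of $(p_0,p_1)$, and put*
$$r_n=\min\Big\{1,\ \frac{m}{nt^3}+\frac{M}{nt}\Big\}.$$
*Then $\mathcal R\ge C^{-k_*}r_n$. There is a constant $C$ such that $\mathcal R\le Cr_n$ for all $n,m,M,t$ if and only if $\psi$ is reciprocally flat.*

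Write $z_w=1/p_w$. The risk ratio is $z_0/z_1$ and the odds ratio is $(z_0-1)/(z_1-1)$, so their level sets are segments. The pair $(p_0,p_1)$ is also reciprocally flat. Hence $\tau$ can be learned at the faster rate when both outcome surfaces are simple. The nonzero level sets of $\tau$ itself are arcs of hyperbolas.

**Table 1:** Rates under Assumption 1, capped at one and up to the factor $C^{k_*}$.

| Function with at most $e^m$ candidates | Minimax squared error |
|---|---|
| Risk difference $\tau$ | $M/(nt^3)$ |
| Response-time effect $\tau_D$ | $M/(nt^3)$ |
| Risk ratio or odds ratio | $m/(nt^3)+M/(nt)$ |
| Both outcome probabilities | $m/(nt^3)+M/(nt)$ |

## 3 PMT: A Penalized Mixture Tournament

The estimator uses the whole class to form a pilot, and then compares effect functions in pairs. Put $\alpha=m/n$, $b=m/M$ and $\mathcal G_f=\{g\in\mathcal G:\psi\circ g=f\}$. Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

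**Pilot Step.** Start from the uniform prior on $\mathcal G$, and let $a_i$ be the posterior after $i$ observations of the first part. Set
$$Q_x=\frac1{n_1+1}\sum_{i=0}^{n_1}\sum_{g\in\mathcal G}a_i(g)P_{g(x)},\qquad K_x(g)=\mathrm{KL}(P_{g(x)}\|Q_x).$$
The term $i=0$ makes every $K_x(g)$ finite.

**Tournament Step.** For a bounded measurable function $\phi$ of the record, define
$$L_{x,f}(\phi)=\max_{g\in\mathcal G_f}\Big\{\log\int e^{-\phi}\,dP_{g(x)}-bK_x(g)\Big\}.$$
This is small when $\phi$ tends to be positive under every model with effect $f$. Models far from the pilot are discounted.

For each unordered pair $f\ne f'$, let $v_x$ be the infimum over $\phi$ of $\max\{L_{x,f}(\phi),L_{x,f'}(-\phi)\}$. Choose $\phi_{x,f,f'}$ for which this maximum is less than $\max\{v_x,-1\}+\alpha/2$. Put $\phi_{x,f',f}=-\phi_{x,f,f'}$ and $\phi_{x,f,f}=0$. Summing over the second part of the sample, return
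$$\hat f\in\arg\max_{f\in\mathcal F}\min_{f'\in\mathcal F}S(f,f'),\qquad S(f,f')=\sum_i\phi_{X_i,f,f'}(O_i).$$

The scores can be chosen measurably. Enumerate the rational-valued simple functions on a countable algebra generating the Borel sets, and take the first that qualifies. Only finitely many laws enter at each $x$, so these functions give the same infimum as all bounded functions.

## 4 Comparison with Joint Likelihood

CFR-DF maximizes the joint likelihood of its two models, with a balancing penalty. CDFL also studies the unpenalized version, called T-DF. The next result concerns exact maximizers of the unpenalized likelihood in a randomized trial.

**Theorem 4.** *Under Assumption 1, let $\psi$ be a nonconstant effect depending only on $(p_0,p_1)$. There are $c,t_0>0$ with the following property. If $t\le t_0$ and $2\le M\le nt^3$, there are a covariate law and a $(1,M)$-class $\mathcal G$ for which every maximum likelihood estimator $\hat g$ satisfies*
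$$\max_{g\in\mathcal G}\mathbb E_g\|\psi\circ\hat g-\psi\circ g\|^2\ge \frac{cM}{nt^3}.$$
*The class has propensity $1/2$ and is the product of two outcome models with a set of response-time models.*

For example, take the risk ratio, $M=t^{-2}$ and $n=\lceil t^{-5}\rceil$. As $t\to0$, the risk of joint likelihood stays bounded away from zero, while that of PMT is $O(t^2)$. Over a short window, a wrong outcome probability can be almost compensated by a wrong response rate. The small remaining loss of likelihood is outweighed by overfitting in the response-time model.

## 5 Conclusion

Formula (1) gives the worst-case cost of learning a bounded effect alongside a response-time model from a finite class. For exponential responses in a finite window, it shows that the value of a simple effect depends on its scale.

The results have three main limitations. The lower bounds concern the hardest class of given sizes, and structured classes can be easier. PMT enumerates the class, so we claim no computational efficiency. Finally, although Theorem 1 is sharp for all class sizes, its evaluation in Theorems 2 and 3 leaves the factor $C^{k_*}$ undetermined.

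## A Appendix

### A.1 Related Work

**Delayed responses.** Each arm of the CDFL model is a mixture cure model (Farewell, 1982; Chapelle, 2014). The closest quantitative result is Theorem 7 of Yin et al. (2026). For a single cohort with Weibull timing, they show that an unknown speed inflates the variance by the inverse square of the fraction of responses already observed. This accounts for the effective sample size $nt^3$, which we do not claim as new. Our results determine which model complexity is divided by $nt^3$, and which only by $nt$.

**Treatment effects with nuisances.** Minimax rates for HTE under smoothness assumptions, with observed outcomes, are studied by Kennedy et al. (2024), Hou & Li (2026) and Liu & Neykov (2026). Garriga et al. (2026) give doubly robust guarantees for survival effects at a finite horizon. The higher-order remainders in orthogonal learning require control of fourth moments or products of nuisance errors. Class size alone does not make these of higher order, so Corollary 1 does not conflict with that theory. Balakrishnan et al. (2023) prove lower bounds for scalar functionals when only the accuracy of a pilot is known. In our setting the learner knows the entire class.

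**Techniques.** Moduli of continuity describe minimax rates in convex problems (Donoho & Liu, 1991; Polyanskiy & Wu, 2019). The latter paper also discusses the duality between moment matching and approximation that we use in Lemma 3. Our tournament follows Le Cam (1973), Birgé (1983) and Baraud et al. (2017). Its scores are penalized versions of the saddle-point tests of Goldenshluger et al. (2015). The pilot is the progressive mixture used by Yang & Barron (1999).

The lower bound combines Assouad's method with soft covering (Wyner, 1975; Han & Verdú, 1993). Identity (6) below is the two-sample removal identity (Moran, 1951). Trading class size against convexification also occurs in interactive learning (Foster et al., 2021; Liu et al., 2025). To our knowledge, the mutual-information constraint in (1), and the resulting matching bounds for every pair of class sizes, are new.

### A.2 Theorems and Proofs

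For a pair of priors we abbreviate $H^2=H^2(P_\Pi,P_{\Pi'})$ and $\iota=I(\Pi)+I(\Pi')$. If they are pure, we write $\Delta=|\psi(\Pi)-\psi(\Pi')|$. Throughout, $\alpha=m/n$, $\beta=M/n$ and $\Omega=\Omega(\alpha,\beta)$.

#### A.2.1 The Upper Bound in Theorem 1

Let $\Lambda$ be the squared diameter of $\psi(\Theta)$. We may assume $\Lambda>0$. Point masses are pure and have $I=0$, and $H^2\le2$ always. Hence
$$\Omega\ge\Lambda\min\{1,\alpha/2\}.$$
The risk of $\hat f$ is at most $\Lambda$, so we may assume $\alpha\le2$. Then $\alpha\Lambda\le2\Omega$.

By (1), every pure pair satisfies $\Delta^2\le\Omega(1+H^2/\alpha+\iota/\beta)$. Since $b=\alpha/\beta$, this says
$$H^2+b\iota\ge \alpha\Delta^2/\Omega-\alpha. \tag{2}$$

**Step 1: the pilot.** Let $g^*$ be the true model and $f^*=\psi\circ g^*$. For $n_1+1$ observations, the divergence from the true law to the uniform mixture over $\mathcal G$ is at most $\log|\mathcal G|$. By the chain rule, it equals the sum of the expected divergences to the successive posterior predictive laws. Convexity of KL therefore gives, for an independent $X$,
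$$\mathbb E K_X(g^*)\le M/(n_1+1). \tag{3}$$

**Step 2: the scores.** Fix the first part of the sample, a point $x$, and $f\ne f'$. Probability vectors $u$ on $\mathcal G_f$ and $u'$ on $\mathcal G_{f'}$ induce, through $g\mapsto g(x)$, pure priors $\Pi,\Pi'$ with values $f(x),f'(x)$. Consider
$$\Phi(\phi;u,u')=\log\int e^{-\phi}dP_\Pi+\log\int e^{\phi}dP_{\Pi'}-b\sum_gu_gK_x(g)-b\sum_gu'_gK_x(g).$$
This function is convex in the bounded function $\phi$. It is continuous and concave in $(u,u')$, which ranges over a compact convex set. Under these conditions the minimax theorem of Fan (1953) gives
$$\inf_\phi\max_{u,u'}\Phi=\max_{u,u'}\inf_\phi\Phi.$$

Fix $(u,u')$ and take truncations of $\phi=\frac12\log(dP_\Pi/dP_{\Pi'})$. Both integrals tend to $1-H^2/2$, and $2\log(1-H^2/2)\le-H^2$. Also,
$$\sum_gu_gK_x(g)=I(\Pi)+\mathrm{KL}(P_\Pi\|Q_x)\ge I(\Pi),$$
and likewise for $u'$. Thus $\inf_\phi\Phi\le-H^2-b\iota$. Using (2), and then restricting $u,u'$ to point masses, we obtain
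$$\inf_\phi\{L_{x,f}(\phi)+L_{x,f'}(-\phi)\}\le\alpha-\alpha|f(x)-f'(x)|^2/\Omega .$$

Adding a constant to $\phi$ moves the two terms by opposite amounts, so they can be made equal. Hence $v_x$ is at most half the right side. That half is at least $-1$, because $\alpha\Lambda\le2\Omega$. The chosen scores therefore satisfy, for every ordered pair $(f,f')$ and every $g\in\mathcal G_f$,
$$\log\int e^{-\phi_{x,f,f'}}\,dP_{g(x)}\le\alpha+bK_x(g)-\frac{\alpha}{2\Omega}|f(x)-f'(x)|^2. \tag{4}$$
This also holds trivially for $f=f'$.

**Step 3: the tournament.** We use the following consequence of Jensen's inequality:
$$\text{if }\mathbb Ee^{\xi_f}\le1\text{ for all }f\in\mathcal F,\text{ then }\mathbb E\max_f\xi_f\le m. \tag{5}$$
With sums over the second part of the sample, put
$$d(f)=\sum_i|f(X_i)-f^*(X_i)|^2,\qquad Z=\max_f\Big\{\frac{\alpha}{2\Omega}d(f)-S(f^*,f)\Big\}.$$
Condition on the first part and on all covariates. By (4), the variables
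$$\xi_f=\frac{\alpha}{2\Omega}d(f)-S(f^*,f)-n_2\alpha-b\sum_iK_{X_i}(g^*)$$
satisfy the hypothesis of (5). Together with (3) and $n_2\le n_1+1$, this gives $\mathbb EZ\le3m$.

We have $\min_fS(f^*,f)\ge-Z$, so the choice of $\hat f$ implies $S(\hat f,f^*)\ge-Z$. By antisymmetry, $S(f^*,\hat f)\le Z$. Hence $\frac{\alpha}{2\Omega}d(\hat f)\le2Z$, and
$$\mathbb E\,d(\hat f)\le12n\Omega.$$

It remains to pass to the population norm. Let $c_e=1-1/e$. Since $e^{-y}\le1-c_ey$ on $[0,1]$, (5) also applies to $\xi_f=\{c_en_2\|f-f^*\|^2-d(f)\}/\Lambda$. Therefore
$$c_en_2\,\mathbb E\|\hat f-f^*\|^2\le12n\Omega+\Lambda m\le14n\Omega.$$
As $n_2\ge n/2$ and $28/c_e<45$, the bound follows. ∎

#### A.2.2 The Lower Bound in Theorem 1, and Corollary 1

Fix pure priors $\Pi_+,\Pi_-$ with $\Delta>0$. Set $c_0=1/2000$ and
$$\mu=c_0\min\{1,\alpha/H^2,\beta/\iota\},\quad r=\lfloor m\rfloor,\quad s=M/r,\quad L=\lfloor e^s/2\rfloor,\quad J=100n^2.$$
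Since $s\ge1$, we have $L\ge\max\{1,e^s/4\}$.

**The class.** The covariate space has $r$ cells of $J$ points each. Each cell has probability $\mu/r$, spread uniformly. One further point carries the remaining probability and has a fixed local parameter.

A *codeword* is a map $\{1,\dots,J\}\to\Theta$. For each sign we will choose a list of $L$ codewords with values in the support of $\Pi_\pm$. A model selects a sign and a codeword from that sign's list, separately in each cell. There are at most $(2L)^r\le e^M$ models. By purity, there are $2^r\le e^m$ effect functions.

**The lists.** Consider one cell, and replace every observation outside it by a blank symbol. Let $P^w$ be the law of the resulting sample under the codeword $w$. Let $R_\pm$ be its law when each record in the cell is drawn independently from $P_{\Pi_\pm}$. We claim that the lists can be chosen so that their averages $\bar P_\pm=L^{-1}\sum_lP^{w_l}$ satisfy
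$$\mathrm{TV}(\bar P_\pm,R_\pm)\le0.1.$$

Drop the sign, and draw all coordinates of all codewords independently from $\Pi$. The likelihood ratio of a codeword is
$$\rho_w=\frac{dP^w}{dR}=\prod_{i:\,X_i\in\text{cell}}\frac{dP_{w(X_i)}}{dP_\Pi}(O_i).$$
Consequently
$$\mathbb E_w\mathrm{KL}(P^w\|R)=\frac{n\mu}{r}I(\Pi)\le c_0s.$$
If $s\le40$, convexity and Pinsker's inequality give $\mathbb E\,\mathrm{TV}(\bar P,R)\le\sqrt{c_0s/2}\le0.1$.

Suppose $s>40$. Let $\mathcal N$ be the event that no point of the cell is sampled twice. Then $R(\mathcal N^c)\le n^2/J$, and $\mathbb E_w\rho_w=1$ on $\mathcal N$. Put $\rho'_w=\rho_w\mathbf 1\{\rho_w\le e^{s/2}\}$. On $\mathcal N$, its variance over $w$ is at most $e^{s/2}$. So on $\mathcal N$,
$$\mathbb E\Big(1-\frac1L\sum_l\rho_{w_l}\Big)_+\le\mathbb E\Big|1-\frac1L\sum_l\rho'_{w_l}\Big|\le\mathbb E_w(\rho_w-\rho'_w)+\sqrt{e^{s/2}/L}.$$
Since $y(\log y)_-\le1$ for $y\ge 0$, Markov's inequality gives
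$$\int\mathbb E_w(\rho_w-\rho'_w)\,dR=\mathbb E_wP^w(\log\rho_w>s/2)\le\frac{2(c_0s+1)}{s}.$$
Integrating the previous bound against $R$ now yields
$$\mathbb E\,\mathrm{TV}(\bar P,R)\le0.01+2c_0+2/s+2e^{-s/4}<0.1.$$
In both cases some realization of the list satisfies the claim. Fix such lists.

**The risk.** Squared Hellinger distance is subadditive over products, so
$$\mathrm{TV}(R_+,R_-)\le\sqrt{n\mu H^2/r}\le\sqrt{2c_0}.$$
Thus $\mathrm{TV}(\bar P_+,\bar P_-)\le1/4$.

Choose signs and codewords uniformly and independently across cells. To bound the loss in one cell, reveal the choices in all other cells. The observations outside that cell can then be simulated, so the experiment reduces to $\bar P_+$ against $\bar P_-$. For any vector $y$,
$$\tfrac12|y-\psi(\Pi_+)|^2+\tfrac12|y-\psi(\Pi_-)|^2\ge\Delta^2/4.$$
Integrate this against $\bar P_+\wedge\bar P_-$, which has mass at least $3/4$. Each cell contributes at least $3\mu\Delta^2/(16r)$ to the Bayes risk. Hence $\mathcal R\ge3\mu\Delta^2/16$. Taking the supremum over pure pairs proves the bound, since $3c_0/16>10^{-5}$. ∎

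*Proof of Corollary 1.* For every integer $j\ge1$, (1) gives $\Omega(\alpha,\beta)\le j\,\Omega(\alpha/j,\beta/j)$. By Theorem 1,
$$\mathcal R(n,m,M)\le10^7j\,\mathcal R(jn,m,M)\le10^7K\{m/n+j^{-\varepsilon}(M/n)^{1+\varepsilon}\}.$$
Let $j\to\infty$. ∎

#### A.2.3 Three Lemmas for Exponential Response Times

Assumption 1 holds from now on. The first lemma explains the role of reciprocal probabilities.

**Lemma 1.** *For any two priors and $w\in\{0,1\}$,*
$$\Big|\int p_w^{-1}d\Pi-\int p_w^{-1}d\Pi'\Big|^2\lesssim \frac{H^2}{t^3}+\frac{\iota}{t}.$$
*Moreover, $|\theta-\theta'|^2\lesssim H^2(P_\theta,P_{\theta'})/t^3$ for all $\theta,\theta'\in\Theta$.*

*Proof.* Let $h=t/2$, $A=\{W=w,D\le h\}$ and $B=\{W=w,h<D\le2h\}$. Define three linear functionals of a law $P$:
$$E=P(W=w),\qquad U=\frac{P(A)}h,\qquad V=\frac{P(A)-P(B)}{h^2}.$$
Under $P_\theta$, we have $U=Ep_w\ell$ and $V=Ep_w\ell^2$, where $\ell=(1-e^{-\lambda_wh})/h\in[1/2,\kappa]$. Hence
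$$1/p_w=EV/U^2. \tag{6}$$
For every $P_\theta$, and so for every mixture, $(E,U,V)$ lies in a fixed compact box in $(0,\infty)^3$.

Any event $F$ satisfies $|P(F)-P'(F)|^2\le2\{P(F)+P'(F)\}H^2(P,P')$. The events $A$ and $B$ have probability at most $\kappa h$. So for any two mixtures $P,P'$,
$$|E-E'|^2+t|U-U'|^2+t^3|V-V'|^2\lesssim H^2(P,P'). \tag{7}$$

Let bars denote values under $P_\Pi$. The right side of (6) is linear in $V$, so
$$\Big|\int p_w^{-1}d\Pi-\frac{\bar E\bar V}{\bar U^2}\Big|=\Big|\int V\Big(\frac E{U^2}-\frac{\bar E}{\bar U^2}\Big)d\Pi\Big|\lesssim\int\big(|E-\bar E|+|U-\bar U|\big)d\Pi .$$
By (7), Cauchy–Schwarz and $H^2\le\mathrm{KL}$, this is $\lesssim\sqrt{I(\Pi)/t}$. The same holds for $\Pi'$. By (7) again, the values of $\bar E\bar V/\bar U^2$ for the two priors differ by $\lesssim H/t^{3/2}$. This proves the first claim.

For point masses, (6) and (7) control the differences in $\pi$, $p_w$ and $\ell=V/U$. Since $\partial\ell/\partial\lambda_w\ge e^{-\kappa}$, they also control the difference in $\lambda_w$. ∎

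Define the *balanced slice*
$$\mathcal S=\{\theta:\pi=1/2,\ \lambda_0=1/p_0,\ \lambda_1=1/p_1\}\subset\Theta.$$
It contains one point for each $(p_0,p_1)\in[\eta,1-\eta]^2$. On it, $\tau_D=\tau$.

**Lemma 2.** *Let $\Pi,\Pi'$ be supported on $\{\pi=1/2\}$, and let $q\ge0$. Suppose that $\int p_w\lambda_w^j\,d(\Pi-\Pi')=0$ for $w=0,1$ and $1\le j\le q$. Then*
$$\mathrm{KL}(P_\Pi\|P_{\Pi'})\lesssim t\,(\kappa t)^{2q}/(q!)^2.$$
*In particular:*

1. *Every prior on $\{\pi=1/2\}$ has $I(\Pi)\lesssim t$.*
2. *All priors on $\mathcal S$ satisfy $\mathrm{KL}(P_\Pi\|P_{\Pi'})\lesssim t^3$ and $I(\Pi)\lesssim t^3$.*
3. *If $q=k_*+1$, then $H^2\lesssim t^3m/M$.*

*Proof.* In arm $w$, the response densities at time $y\in[0,t]$ differ by
$$\delta_w(y)=\int p_w\lambda_we^{-\lambda_wy}\,d(\Pi-\Pi').$$
The first $q$ Taylor coefficients vanish, so $|\delta_w(y)|\le2\kappa(\kappa t)^q/q!$. The response densities on $[0,t]$ and the probabilities of no response are bounded below by a constant. Therefore
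$$\mathrm{KL}\le\chi^2\lesssim\sum_w\Big\{\int_0^t\delta_w^2+\Big(\int_0^t\delta_w\Big)^2\Big\},$$
which gives the main bound.

For item 1, apply it with $q=0$ to a point mass and $\Pi$. For item 2, use $q=1$, since $p_w\lambda_w=1$ on $\mathcal S$. For item 3, note that $\kappa^{2k}/(k!)^2\le k^{-k}(\kappa^2e^2/k)^k\lesssim k^{-k}$. With $k=k_*$ the bound is thus $\lesssim t^3(t/k)^k\le t^3m/M$. ∎

**Lemma 3.** *There is a constant $C_0>1$ such that the following hold for every integer $k\ge1$.*

*(a) If $p,p'\in[\eta,1-\eta]$ and $|p-p'|\le C_0^{-k}$, there are finitely supported probability measures $\nu,\nu'$ on $[1,\kappa]$ with*
$$p\int\lambda^jd\nu=p'\int\lambda^jd\nu',\qquad1\le j\le k.$$

*(b) Let $v=(1-2\eta)/3$ and $v'=v+C_0^{-k}$. Then $v'\le2v$, and there are finitely supported probability measures $\nu,\nu'$ on $[\eta,\eta+v]$ with*
$$\int y^{-j}d\nu=\int y^{-j}d\nu',\qquad\int(y+v)^{-j}d\nu=\int(y+v')^{-j}d\nu',\qquad1\le j\le k.$$

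*Proof.* Each part says that the convex hulls of two compact curves meet. If they do not, an affine function strictly separates them. We rule this out using Bernstein's growth inequality: for a fixed interval and a fixed bounded subset of $\mathbb C$, a polynomial of degree at most $k$ is bounded on the subset by $C^k$ times its maximum modulus on the interval. Below, $\|\cdot\|$ is the maximum modulus on the relevant interval.

(a) Separation gives a number $a$ and a polynomial $N$ of degree at most $k$, with $N(0)=0$, such that
$$R:=a+pN>0>a+p'N\quad\text{on }[1,\kappa].$$
Bernstein's inequality gives $|a|=|R(0)|\le C^k\|R\|$. At a maximizer of $R$,
$$0>p(a+p'N)=p'\|R\|+(p-p')a\ge(\eta-C^k|p-p'|)\|R\|.$$
This is impossible if $C_0$ is large enough.

(b) Separation gives a function
$$R(y)=a_0+\sum_{j=1}^ka_jy^{-j}+\sum_{j=1}^kd_j(y+v)^{-j}$$
that is positive on $[\eta,\eta+v]$, while the function $\tilde R$ obtained by replacing $v$ with $v'$ is negative there.

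The polynomial $y^k(y+v)^kR(y)$ has degree at most $2k$ and is bounded by $\|R\|$ on the interval. Bernstein's inequality therefore gives $|R(z)|\le C^k\|R\|$ on the circle $|z+v|=v/2$. This circle does not enclose $0$, so
$$|d_j|=\frac1{2\pi}\Big|\oint R(z)(z+v)^{j-1}dz\Big|\le C^k\|R\|.$$
On the interval it follows that
$$0<R<R-\tilde R\le(v'-v)\sum_{j=1}^kj\eta^{-j-1}|d_j|\le(C'/C_0)^k\|R\|,$$
for a constant $C'$. At a maximizer of $R$ this is a contradiction once $C_0\ge C'$. Taking also $C_0\ge1/v$ ensures $v'\le2v$. ∎

#### A.2.4 The Proofs of Theorems 2 and 3

By Theorem 1 it suffices to bound $\Omega$. Directly from (1),
$$\text{if }\Delta^2\le AH^2+B\iota\text{ for all pure pairs, then }\Omega\le\min\{\Lambda,A\alpha+B\beta\}. \tag{8}$$

*Proof of Theorem 2.* Let $\Pi,\Pi'$ be pure. Some $\theta$ in the support of $\Pi$ has $H^2(P_\theta,P_\Pi)\le I(\Pi)$. Choose $\theta'$ in the same way for $\Pi'$. The triangle inequality gives $H^2(P_\theta,P_{\theta'})\le3(H^2+\iota)$. Both effects are Lipschitz, so Lemma 1 gives $\Delta^2\lesssim(H^2+\iota)/t^3$. The upper bound follows from (8) and $m\le M$.

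For the lower bound, apply Lemma 3(b) with $k=k_*$. Let $\Pi$ be the prior on $\mathcal S$ with $p_0\sim\nu$ and $p_1=p_0+v$. Let $\Pi'$ be the prior on $\mathcal S$ with $p_0\sim\nu'$ and $p_1=p_0+v'$. All these probabilities lie in $[\eta,1-\eta]$. Both priors are pure for $\tau$ and for $\tau_D$, with $\Delta=C_0^{-k_*}$.

On $\mathcal S$ we have $p_w\lambda_w^j=p_w^{-(j-1)}$, so the moments in Lemma 2 agree up to $q=k_*+1$. That lemma gives $H^2\lesssim t^3m/M$ and $\iota\lesssim t^3$. Substituting in (1),
$$\Omega\gtrsim C_0^{-2k_*}\min\{1,M/(nt^3)\}.$$

The class built in Section A.2.2 need only use parameters in the supports of these priors. They have $\pi=1/2$ and $p_0<p_1$. We may therefore couple the outcomes so that $Y(0)\le Y(1)$, and draw the finite response times independently given $X$ and the outcomes. Monotonicity and principal ignorability then hold. ∎

*Proof of Theorem 3.*

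**Lower bound.** First take two point masses on $\mathcal S$ with different effects. They have $\iota=0$ and $H^2\lesssim t^3$, so
$$\Omega\gtrsim\min\{1,m/(nt^3)\}.$$

Next, since $\psi$ is nonconstant, it differs at the ends of some segment of $[\eta,1-\eta]^2$ parallel to an axis. Let $q=k_*+1$ and divide this segment into $\lceil C_0^q\rceil$ equal pieces. At the ends of some piece the effects differ by at least $cC_0^{-q}$.

Apply Lemma 3(a), with $k=q$, to the two values of the varying probability. Draw that arm's rate from $\nu$ or $\nu'$, fix the other arm's rate, and set $\pi=1/2$. The resulting priors are pure. Lemma 2 gives $H^2\lesssim tm/M$ and $\iota\lesssim t$. Hence
$$\Omega\gtrsim C_0^{-2q}\min\{1,M/(nt)\}.$$
The two bounds together give $\mathcal R\ge C^{-k_*}r_n$.

**Sufficiency.** Write $\tilde\psi(z)=\psi(1/z_0,1/z_1)$, which is Lipschitz. Suppose its level sets are convex. For a pure prior, the mean of $(1/p_0,1/p_1)$ then lies in the same level set as the support. Thus
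$$\psi(\Pi)=\tilde\psi\Big(\int p_0^{-1}d\Pi,\ \int p_1^{-1}d\Pi\Big).$$
Lemma 1 gives $\Delta^2\lesssim H^2/t^3+\iota/t$, and (8) gives $\mathcal R\lesssim r_n$.

**Necessity.** Suppose a level set of $\tilde\psi$ is not convex. Then it contains two points with a convex combination $z$ outside it. Let $\Pi$ be the corresponding two-point prior on $\mathcal S$, and let $\Pi'$ be the point mass on $\mathcal S$ corresponding to $z$. They are pure, and $\Delta>0$ does not depend on $t$.

Since $p_w\lambda_w=1$ and $p_w\lambda_w^2=1/p_w$ on $\mathcal S$, Lemma 2 applies with $q=2$. It gives $H^2\lesssim t^5$ and $\iota\lesssim t^3$. Therefore
$$\mathcal R\gtrsim\min\{1,\ m/(nt^5),\ M/(nt^3)\}.$$
Take $m=1$, $M=t^{-2}$ and $n=\lceil t^{-5}\rceil$. The right side is at least $1/2$, while $r_n\le2t^2$. Letting $t\to0$ shows that $\mathcal R/r_n$ is unbounded. ∎

#### A.2.5 The Proof of Theorem 4

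Fix pairs of probabilities $\mathbf p,\mathbf p'$ with different effects. Reciprocals of pairs are taken coordinatewise. Let $J=\lfloor M\rfloor-1$, so that $J\ge\max\{1,M/3\}$, and assume $t\le1/4$.

**The class.** The covariate takes the value $0$ with probability $\mu=c_2J/(nt^3)$, where $c_2\le1/2$ is chosen below. It takes each of the values $1,\dots,J$ with probability $1/(nt)$. These probabilities sum to at most $1/2+t^2$, and one further point carries the rest.

There are two outcome models. The first, $f$, equals $\mathbf p$ everywhere. The second, $f'$, equals $\mathbf p'$ at $0$ and $\mathbf p$ elsewhere. The response-rate models are:

- $\lambda^*$, which equals $1/\mathbf p$ at $0$ and $(2,2)$ elsewhere;
- for each $A\subseteq\{1,\dots,J\}$, the model $\lambda^A$, which equals $1/\mathbf p'$ at $0$, $(1,1)$ on $A$, and $(2,2)$ elsewhere.

The product class has $2(2^J+1)\le e^M$ members. Let the truth be $(f,\lambda^*)$.

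Relative to the truth, the log-likelihoods of $(f,\lambda^A)$ and $(f',\lambda^A)$ are $Z_0+\Gamma_A$ and $Z_1+\Gamma_A$, respectively. Here $Z_0,Z_1$ come from units with $X=0$, and $\Gamma_A$ comes from units with $X\in A$. Put $\Gamma=\max_A\Gamma_A$. Every maximizer uses $f'$ whenever
$$Z_1+\Gamma>0\quad\text{and}\quad Z_1>Z_0. \tag{9}$$

**The gain from overfitting.** Let $A$ consist of the points in $\{1,\dots,J\}$ at which no response is observed, and let $N$ count the units at those points. Each such unit contributes
$$\log\frac{1-p_w+p_we^{-t}}{1-p_w+p_we^{-2t}}\ge\eta(e^{-t}-e^{-2t})\ge ct$$
to $\Gamma_A$. Hence $\Gamma\ge ctN$.

A unit with $X\in\{1,\dots,J\}$ responds in the window with probability at most $2t$. Since $n\ge2/t^3\ge128$,
$$\mathbb EN\ge\frac Jt(1-2t)(1-2/n)^{n-1}\ge\frac{cJ}t.$$
Also, $N$ is at most a binomial variable with mean $J/t\ge1$, so $\mathbb EN^2\le2(J/t)^2$. By the Paley–Zygmund inequality there is $c_1>0$, independent of $c_2$, with
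$$\mathbb P(\Gamma\ge2c_1J)\ge3c_1.$$

**The loss from the wrong outcome model.** The variable $Z_1$ compares two points of $\mathcal S$. By Lemma 2, its total divergence $K=-\mathbb EZ_1$ satisfies $K\lesssim n\mu t^3=c_2J$. From $\log y\le y-1$ and Pinsker's inequality, $\mathbb E(Z_1)_+\le\sqrt{K/2}$. Thus
$$\mathbb E|Z_1|\le K+\sqrt{2K}\lesssim\sqrt{c_2}\,J.$$
Fix $c_2$ small enough that $\mathbb P(Z_1\le-c_1J)\le c_1$.

**The remaining competitors.** The variable $Z_0$ compares equal outcome probabilities with different rates. In some arm, the functional $U$ of Lemma 1 then differs by at least a constant. By (7), the two local laws have squared Hellinger distance at least $ct$. Hence
$$\mathbb P(Z_0\ge-c_1J)\le e^{c_1J/2}\,\mathbb Ee^{Z_0/2}\le\exp\{c_1J/2-c\,c_2J/t^2\}.$$
This is at most $c_1$ for all $t\le t_0$, if $t_0$ is small enough.

Combining the three estimates, (9) holds with probability at least $c_1$. The risk is therefore at least
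$$c_1\mu\,|\psi(\mathbf p)-\psi(\mathbf p')|^2\gtrsim \frac{M}{nt^3}.\qquad∎$$
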